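# A Sharp Threshold for Learning Belief Networks of Unbounded Width and Depth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonparametric priors allow a belief network any number of layers and hidden units. Parameter counting then says nothing about how much data is needed to learn its distribution. This paper answers the question for layered tanh networks of binary or nonlinear Gaussian units, assuming only that the absolute weights entering each unit sum to at most $L$ and that the visible biases and precisions lie in fixed ranges. With $d$ visible units and squared Hellinger error $\epsilon$ between $d^{-1/2}$ and a small constant, the minimax sample size has exact order $(d/\epsilon)^2\log d$ if $L<1$, and is $e^{\Theta(d)}$ if $L>1$. For networks of continuous units we also show that it is polynomial at $L=1$, find its exponential rate of growth with depth when $L>1$, and prove that the averaged posterior predictive of the cascading Indian buffet process is optimal up to logarithms when $L<1$. The main tool is a coupling of stochastic units by noncommuting operators. The results concern sample size, not computation time.

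## 1. Introduction

A belief network with hidden units is hard to specify in advance, because the data reveal neither its width nor its depth directly. Adams, Wallach and Ghahramani (2010) proposed leaving both unbounded. Their cascading Indian buffet process (CIBP) is a prior on layered networks of every size, and they proved that a draw from it connects only finitely many units to the data. That theorem concerns the prior. It leaves open whether a distribution generated by an arbitrarily large network can be learned, whether the CIBP learns it, and what depth contributes once width is unlimited.

This paper answers these questions for networks whose incoming weights have $\ell_1$ norm at most $L$. We first show that there is a sharp threshold at $L=1$. Below it, networks of every width and depth are, up to a constant, as easy to learn as networks with two hidden layers. Above it, the sample size is exponential in the number of visible units. This holds for binary units, continuous units and any mixture of the two, with no assumption of sparsity or identifiability. We then specialize to continuous units. Above the threshold, depth $M$ multiplies the sample size by roughly $L^{2M}$, until it becomes exponential in the dimension, and width cannot replace depth. Below the threshold, the CIBP attains the optimal rate up to logarithms without knowing $L$.

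## 2. Finite Belief Networks

A network has $d$ visible units in layer $0$ and finitely many hidden units in layers $1,\dots,M$. The parents of a unit lie in the next deeper layer. Unit $u$ has value $U_u$, bias $\gamma_u$ and input $Y_u=\sum_v w_{uv}U_v$. Its activation is $y_u=\gamma_u+Y_u$. There are two types of unit.

- A *continuous* unit (Frey, 1997) has $U_u=\tanh(b_u+Y_u)$. Here $b_u=\gamma_u+\xi_u/\sqrt{\nu_u}$, the precision $\nu_u$ is positive, and $\xi_u$ is standard normal.
- A *binary* unit (Neal, 1992) takes values $\pm1$ with conditional mean $\tanh(b_u+Y_u)$. Here $b_u=\gamma_u$.

Different units use independent randomness. We record a continuous visible unit before its invertible tanh, so it is conditionally normal with mean $y_u$.

Fix $B\ge1$. Let $\mathcal B(L,M)$ be the set of visible distributions of networks with at most $M$ hidden layers such that

$$\sum_v|w_{uv}|\le L\quad\text{for every unit }u,$$

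and such that visible units satisfy $|\gamma_u|\le B$ and, if continuous, $1/B\le\nu_u\le B$. Widths, degrees, hidden biases and hidden precisions are unrestricted. The value $M=\infty$ allows every finite depth. The subclasses $\mathcal B_{\rm c}$ and $\mathcal B_{\rm b}$ use only continuous and only binary units. The sigmoid of Adams et al. is $\tanh(x/2)$ up to sign, so $L=1$ corresponds to a weight bound of $2$ in their parameterization.

Write $h^2(P,Q)=\int(\sqrt p-\sqrt q)^2$. The *sample complexity* $N^*(\mathcal P)$ is the least $N$ for which some estimator based on $N$ independent observations satisfies $\sup_{P\in\mathcal P}E\,h^2(P,\hat P)\le\epsilon$.

Positive constants $c,C,d_0,\epsilon_0$ depend only on $L$ and $B$, and $c,C$ may change between uses. All statements in Section 3 assume

$$d\ge d_0,\qquad d^{-1/2}\le\epsilon\le\epsilon_0 .$$

## 3. Infinite Belief Networks

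The risk of a fixed estimator is continuous in $P$, so taking the Hellinger closure of a class leaves $N^*$ unchanged. The results therefore also cover infinite networks that are limits of finite ones.

### 3.1. The threshold

**Theorem 3.1.** *Let $\mathcal P$ be any of $\mathcal B,\mathcal B_{\rm c},\mathcal B_{\rm b}$.*

*(a) If $0<L<1$ and $2\le M\le\infty$, then*
$$c\,(d/\epsilon)^2\log d\ \le\ N^*(\mathcal P(L,M))\ \le\ C\,(d/\epsilon)^2\log d .$$
*The lower bound holds for every $L>0$.*

*(b) If $L>1$, then $e^{cd}\le N^*(\mathcal P(L,\infty))\le e^{Cd}$.*

We describe the idea of the upper bound in (a) here and prove it in Appendix A. The aim is to replace each visible input by an average of short random expressions. There are two obstacles.

First, averaging controls mean square error, and binary units are not Lipschitz in that sense. Two signs whose means differ by $\delta$ are at root mean square distance at least $\sqrt{2\delta}$ under every coupling. We instead represent a binary unit with activation $y$ by the matrix

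$$\begin{pmatrix}\tanh y&\operatorname{sech}y\\ \operatorname{sech}y&-\tanh y\end{pmatrix}.$$

Its eigenvalues are $\pm1$, and its spectral measure in the first basis vector is the law of the unit. It is also $1$-Lipschitz in $y$, and its derivative remains a contraction when $y$ is perturbed by a noncommuting operator.

Second, approximating one layer at a time loses a constant factor per layer. We instead scale all weights by $t$ and move from $t=0$ to $t=1$ in a bounded number of steps. Each step is estimated by a branching process, which is subcritical because $L<1$. The result is an unbiased estimator whose variance and expected size do not depend on the size of the network.

### 3.2. The role of depth

**Theorem 3.2.** *Let $2\le M<\infty$ and let $\mathcal P$ be any of the three classes.*

*(a) For every $L>0$, $N^*(\mathcal P(L,M))\le C^M(d/\epsilon)^2\log d$.*

*(b) If $L>1$, then*
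$$N^*(\mathcal P(L,M))\ge c\,(d/\epsilon)^2\min\{L^{2M}(M+\log d)^{-C},\ e^{cd}\}.$$

*(c) If $L>1$, then $N^*(\mathcal B_{\rm c}(L,M))\le C(d/\epsilon)^2L^{2M}(M+\log d)^2$.*

*(d) At the threshold, $N^*(\mathcal B_{\rm c}(1,\infty))\le C(d/\epsilon)^5\log d$.*

At any fixed depth $M\ge2$ and any $L$, the order is thus still $(d/\epsilon)^2\log d$. The exponential cost in Theorem 3.1(b) requires growing depth. Comparing (b) with the proof of (c) gives a depth hierarchy.

**Corollary 3.3.** *Let $L>1$, $2\le M\le cd$ and $M'=M+\lceil C\log(M+\log d)\rceil$. Some member of $\mathcal B_{\rm c}(L,M')$ is at Hellinger distance at least $c$ from every member of $\mathcal B_{\rm c}(L,M)$, whatever the width of the latter network.*

## 4. Inference

The CIBP draws the edges above each layer from an Indian buffet process with parameters $\alpha,\beta>0$. Give this structure continuous units, independent Gaussian weights and biases, and independent gamma precisions. The hyperparameters may be fixed. They may also be drawn independently for each layer from a common law, which may itself have a proper prior. These choices must not depend on $d$ or $N$.

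Let $\bar P_N$ be the average of the posterior predictive distributions after $0,1,\dots,N-1$ observations.

**Theorem 4.1.** *Suppose $L<1$ or $M<\infty$. For all $d\ge1$, $N\ge3$ and $P\in\mathcal B_{\rm c}(L,M)$,*
$$E\,\mathrm{KL}(P\|\bar P_N)\le C'\,\frac{d\,\log^{C'}(dN)}{\sqrt N}.$$
*The constant $C'$ depends on $L$, $B$ and the prior. It depends on $M$ only when $L\ge1$.*

Since $h^2\le\mathrm{KL}$, this matches the lower bound in Theorem 3.1(a) up to logarithms. The true graph may have arbitrarily small prior probability. The proof, in Appendix D, finds a small sparse network with nearly the same visible distribution and shows that the CIBP gives it enough mass.

## 5. Discussion

Bartlett (1998) showed that weight norms, rather than the number of units, control supervised learning with deterministic networks. Golowich, Rakhlin and Shamir (2018) and Barron and Klusowski (2018) improved the dependence on depth. Appendix B adapts the layer-by-layer argument of this literature. Jacot (2025) compresses deterministic networks into circuits by random pruning and multilevel Monte Carlo. These works concern functions of observed inputs.

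For distributions with hidden variables, the closest work we know is that of Goel, Klivans and Koehler (2020). They give norm-based algorithms for restricted Boltzmann machines, which have one hidden layer. Their total variation guarantee also needs a nondegeneracy condition and depends on the degree. Lee and Gu (2025) prove identifiability and consistency for deep discrete models under structural conditions on the graph. Without weight bounds, deep sigmoid belief networks are universal (Sutskever and Hinton, 2008; Smirnov, 2026). We know of no earlier minimax rate for belief networks with both width and depth unrestricted.

Several ingredients are borrowed. The condition $L<1$ is a contraction condition in the style of Dobrushin (1970), and the construction for $L>1$ uses the signal restoration of von Neumann (1956). Approximation by sampling is Maurey's method (Pisier, 1981). Encoding a Bayesian network by quantum amplitudes appears in Low, Yoder and Chuang (2014). Factoring divided differences is standard for operator Lipschitz estimates (Aleksandrov and Peller, 2016). Unbiased branching estimators are used for nonlinear equations by Henry-Labordère et al. (2019), and the cancellation in Section A.5 resembles that in Campbell (2019). What is new is the use of an operator coupling, with the sharp constant, to compress a classical stochastic network uniformly in its size.

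The theorems recover the visible distribution, not the graph, and they give no efficient algorithm. The constants in the upper bound of Theorem 3.1(a) and in Theorem 4.1 grow as $L\uparrow1$. For binary units we have not settled the case $L=1$, the exact exponent in the depth, or the analogue of Theorem 4.1.

## Appendix A. Proof of the General Upper Bounds

### A.1. Reduction to covering

For any finite set $\mathcal Q$ of densities there is an estimator satisfying, for every $P$,

$$E\,h^2(P,\hat P)\le C\Big\{\min_{Q\in\mathcal Q}h^2(P,Q)+\frac{1+\log|\mathcal Q|}{N}\Big\}\tag{1}$$

(Birgé, 2006). It therefore suffices to construct, for every $\epsilon<1/2$, a cover of squared radius $C\epsilon$. If its log cardinality is at most $H(\epsilon)$, with $H\ge1$, then $N^*\le CH(c\epsilon)/\epsilon$.

Suppose two distributions have the same visible types, activations $y_i,y_i'$, and visible precisions in a fixed compact subset of $(0,\infty)$. By joint convexity of KL, every coupling of the activations gives

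$$h^2(P,P')\le\mathrm{KL}(P\|P')\le C\sum_{i=1}^d\{E(y_i-y_i')^2+(\nu_i-\nu_i')^2\}.\tag{2}$$

The precision term is omitted for binary units.

The upper bound in Theorem 3.1(b) follows quickly. Write $p(x)=E\,k(x\mid y)$, where $y\in[-B-L,B+L]^d$. The average of $k(\cdot\mid y)$ over $n$ independent draws of $y$ has expected $\chi^2$ divergence from $p$ at most $n^{-1}\int\sup_yk(x\mid y)\,dx\le C^d/n$. Take $n=\lceil C^d/\epsilon\rceil$ and round the draws and precisions using (2). This gives $H(\epsilon)\le C^d\epsilon^{-1}\log(d/\epsilon)$.

For the other bounds, put $\Lambda=\sum_{m=1}^ML^m$. Let $s_u=\nu_u^{-1/2}$ for a continuous unit and $s_u=0$ for a binary unit.

**Lemma A.1.** *For $0<\eta<1/2$ there is a set of at most $C\eta^{-C}$ pairs $(\gamma,s)$, with entries bounded by $C\eta^{-2}$, that has the following property. The parameters of all hidden units can be replaced by pairs from this set so that, under a coupling, $E|Y_i-Y_i'|\le\Lambda\eta$ for every visible $i$.*

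*Proof.* Let $R=C\eta^{-2}$. If $\max(|\gamma|,s)>R$, scale both entries down so that this maximum equals $R$. The scaled variable $\gamma+s\xi$ has density at most $C/R$ on $[-R/2,R/2]$. It therefore exceeds $\sqrt R$ in absolute value except with probability $C/\sqrt R$, and it has the same sign as before. Now round both entries to a grid of mesh $\eta/4$. For the old and new variables $b,b'$ we obtain

$$E\sup_{|y|\le L}|\tanh(b+y)-\tanh(b'+y)|\le\eta.$$

Couple continuous units through the same $\xi_u$ and binary units through the same uniform variable. In both cases $E|U_u-U_u'|\le\eta+E|Y_u-Y_u'|$. Iterate over the layers. ∎

We call a network *rounded* after this replacement and after rounding its visible parameters to mesh $\eta$. With $\eta=\epsilon/(d(1+\Lambda))$, rounding costs at most $C\epsilon$ in (2).

### A.2. Units as operators

Give each hidden unit $u$ a complex Hilbert space $\mathcal H_u$, a unit vector $\psi_u$, and a function $F_u$ whose values on the real line are self-adjoint contractions.

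- For a continuous unit, $\mathcal H_u$ is $L^2$ of the standard normal law, $\psi_u=1$, and $F_u(y)$ is multiplication by $\tanh(b_u+y)$.
- For a binary unit, $\mathcal H_u=\mathbb C^2$, $\psi_u=(1,0)$, and
$$F_u(y)=\tanh(b_u+y)\,\mathsf Z_u+\operatorname{sech}(b_u+y)\,\mathsf X_u,\qquad \mathsf Z=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad \mathsf X=\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

On $\mathcal H=\bigotimes_u\mathcal H_u$, define $Y_u=\sum_vw_{uv}U_v$ and $U_u=F_u(Y_u)$, starting from the deepest layer. The operator $Y_u$ acts only on layers deeper than $u$, so $F_u(Y_u)$ is defined by the spectral theorem. We have $\|U_u\|\le1$ and $\|Y_u\|\le L$.

The operators $U_u$ in any one layer commute, and their joint spectral measure in $\psi=\bigotimes_u\psi_u$ is the law of that layer. To see this by induction, diagonalize the operators of the layer above. Given their values, the $U_u$ act on separate tensor factors in a product state, and each has the correct conditional law.

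For a random operator $\hat A$, define

$$\|\hat A\|_*^2=\sup_{\|\phi\|=1}\max\{E\|\hat A\phi\|^2,\ E\|\hat A^*\phi\|^2\}.$$

This is a norm, and it equals the operator norm when $\hat A$ is deterministic. Conditioning shows that $\|\hat A\hat B\|_*\le\|\hat A\|_*\|\hat B\|_*$ for independent factors. If $\bar A$ is the average of $n$ independent copies of $\hat A$ and $A=E\hat A$, then

$$\|\bar A-A\|_*=\|\hat A-A\|_*/\sqrt n\le\|\hat A\|_*/\sqrt n.\tag{3}$$

The function $F_u$ is analytic for $|\operatorname{Im}y|<\pi/2$. For $|y|\le3/2$ its norm is at most $2/\cos(3/2)<30$. Cauchy's estimate gives

$$F_u(y)=30\sum_{k\ge0}(2/3)^k\ell_{u,k}\,y^k,\tag{4}$$

where the $\ell_{u,k}$ are self-adjoint contractions on $\mathcal H_u$. When $L<1$, the derivative of $F_u$ at $Y_u$ in the direction $G$ is

$$\mathcal D_u[G]=30\sum_{k\ge1}(2/3)^k\ell_{u,k}\sum_{j=0}^{k-1}Y_u^jGY_u^{k-1-j}.\tag{5}$$

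**Lemma A.2.** *Let $L<1$. If the random operator $\hat G$ acts only on layers deeper than $u$, then $\|\mathcal D_u[\hat G]\|_*\le\|\hat G\|_*$.*

*Proof.* Put $z=b_u+y$ and $z'=b_u+y'$. We claim that

$$\frac{F_u(y)-F_u(y')}{y-y'}=V\int_{-1/2}^{1/2}a_r(z)\,a_{-r}(z')\,dr\tag{6}$$

for a unitary $V$ and suitable functions $a_r$.

For a continuous unit, take $V=I$ and $a_r(z)=e^{2rz}/\cosh z$. Then (6) follows from $\tanh z-\tanh z'=\sinh(z-z')/(\cosh z\cosh z')$.

For a binary unit, let $\theta(z)=\arcsin\tanh z$ and $\mathsf J=\mathsf{XZ}$. Then $\mathsf J^2=-I$ and $F_u(y)=\mathsf Xe^{\theta(z)\mathsf J}$. Moreover,

$$\sin\frac{\theta(z)-\theta(z')}2=\frac{\sinh((z-z')/2)}{\sqrt{\cosh z\cosh z'}}.$$

So (6) holds with $V=\mathsf Z$ and $a_r(z)=e^{\theta(z)\mathsf J/2}e^{rz}/\sqrt{\cosh z}$.

In both cases, for real $z$,

$$\int a_r(z)^*a_r(z)\,dr=\int a_r(z)a_r(z)^*\,dr=\frac{\tanh z}{z}\le1.\tag{7}$$

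Both sides of (6) are absolutely convergent power series for $|y|,|y'|\le1$, and their coefficients commute with $Y_u$ and $\hat G$. Writing $A_r=a_r(b_u+Y_u)$, we obtain $\mathcal D_u[\hat G]=V\int A_r\hat GA_{-r}\,dr$. Cauchy–Schwarz and two uses of (7) give

$$E\|\mathcal D_u[\hat G]\phi\|^2\le\int E\|\hat GA_{-r}\phi\|^2dr\le\|\hat G\|_*^2\int\|A_{-r}\phi\|^2dr\le\|\hat G\|_*^2\|\phi\|^2.$$

The adjoint obeys the same bound, because $\mathcal D_u[G]^*=\mathcal D_u[G^*]$. ∎

### A.3. Random programs

A *letter* is $0$, $I$, or one of $\ell_{u,k}$, $T_u=\tanh b_u$, $\mathsf X_u$, $\mathsf Z_u$ for a hidden unit $u$. A *program* is a finite list of instructions, each of which does one of the following:

- names a letter;
- adds two earlier results;
- multiplies two earlier results that depend on disjoint sets of instructions;
- multiplies an earlier result by $\pm k$ or $\pm1/k$, for a positive integer $k$.

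The *size* of a program counts one for each instruction, plus $k$ whenever an instruction uses the integer $k$ as a multiplier or as the index in $\ell_{u,k}$.

An operator $A$ has *cost at most* $Q\ge1$ if some random program has a value $\hat A$ satisfying

$$E\hat A=A,\qquad\|\hat A-A\|_*\le1,\qquad E\,e^{\mathrm{size}/Q}\le2.$$

Then $E\,\mathrm{size}\le Q$, and Jensen's inequality gives

$$E\,e^{a\cdot\mathrm{size}/Q}\le2^a\qquad(0\le a\le1).\tag{8}$$

Every program we construct for $Y_u$ uses only letters from layers deeper than $u$.

**Lemma A.3.** *Fix $r<1<\kappa$ and an integer $K$. Let $A=\sum_jc_jW_j$, with real $c_j$, where $W_j$ is a product of $n_j$ factors and $\sum_j|c_j|\kappa^{n_j}\le K$. Suppose each factor is a letter of size one, or an operator of norm at most $r$ and cost at most $Q$. Then $A$ has cost at most $C_{r,\kappa,K}Q$.*

*Proof.* By (3), averaging a bounded number of copies gives each factor an unbiased estimator with $\|\cdot\|_*\le1$. Select $j$ with probability $|c_j|/K$, and return $K\operatorname{sgn}(c_j)$ times the product of independent estimators of its factors. Return zero with the remaining probability. This estimator is unbiased and has $\|\cdot\|_*\le K$. Average $K^2$ copies of it. The number of factor estimators used has an exponential tail depending only on $r,\kappa,K$. Conditioning on the selected terms and applying (8) gives the size bound. ∎

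After rescaling by rational constants, the lemma applies to sums and products of operators with bounded norms. It also applies to a fixed real power series whose radius of convergence exceeds a fixed bound on the norm of its argument. Each such operation multiplies the cost by a constant.

Now let $L$ be arbitrary and put $D_u=\cosh Y_u+T_u\sinh Y_u$. Then $e^{-L}\le D_u\le e^L$, so $D_u^{-1}=e^{-L}\sum_k(I-e^{-L}D_u)^k$. Also

$$\tanh(b_u+Y_u)=(T_u\cosh Y_u+\sinh Y_u)D_u^{-1},\qquad\operatorname{sech}(b_u+Y_u)=\operatorname{sech}(b_u)D_u^{-1}.\tag{9}$$

The second formula is needed only for binary units, where $b_u$ is a scalar. Passing through one layer therefore multiplies the cost by at most $C$. Hence every visible input $Y_i$ has cost at most $C^M$.

### A.4. Removing the dependence on depth

**Proposition A.4.** *If $L<1$, every input $Y_v$ has cost at most $C$, regardless of the width and depth of the network.*

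*Proof.* Let $Y_v(t)$ be the input operator when all weights are multiplied by $t\in[0,1]$. These operators act on the same space, and $Y_v(0)=0$. We choose constants $\rho\le1/4$ and $\delta$ below, depending only on $L$, with $1/\delta$ an integer.

Suppose every $Y_u:=Y_u(t)$ has cost at most $Q$, and let $t'=t+\delta\le1$. It suffices to show that every $Y_v(t')$ has cost at most $CQ$, since we then repeat this step $1/\delta$ times. Because $\|Y_u\|\le L<1$, averaging gives unbiased estimators $\hat Y_u$ with $\|\hat Y_u\|_*\le1$ and cost bound $CQ$.

Put $G_u=(Y_u(t')-Y_u)/\rho$. We construct unbiased estimators with $\|\hat G_v\|_*\le1$, starting from the deepest layer, where $G_v=0$. Assume they exist for all parents $u$ of $v$. Then $\|G_u\|\le1$, so (4) expands $F_u(Y_u+\rho G_u)$ absolutely into words in $Y_u$ and $G_u$, each preceded by a letter. Grouping the words by whether they contain zero, one or several copies of $G_u$ gives

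$$F_u(Y_u+\rho G_u)=F_u(Y_u)+\rho\,\mathcal D_u[G_u]+\rho\,\mathcal R_u.$$

Consequently,

$$G_v=\sum_uw_{vu}\Big\{\frac\delta\rho F_u(Y_u)+t'\,\mathcal D_u[G_u]+t'\,\mathcal R_u\Big\}.\tag{10}$$

*The first and last terms.* The coefficients of the words in $F_u(Y_u)$ sum to $90$. Those in $\mathcal R_u$, even when weighted by their number $j$ of copies of $G_u$, sum to

$$30\sum_k(2/3)^k\sum_{j\ge2}j\binom kj\rho^{j-1}\le C_1\rho,$$

where $C_1$ is absolute. Estimate any such word by substituting independent copies of $\hat Y_u$ and $\hat G_u$. The result is unbiased and has $\|\cdot\|_*\le1$.

*The linear term.* The coefficients in (5) sum to $180$. Draw a single copy of $\hat G_u$, and draw $q$ independent words from (5) with probabilities proportional to their coefficients. Insert that same $\hat G_u$ into every word, with fresh copies of $\hat Y_u$ elsewhere. Let $\hat{\mathcal D}$ be $180$ times the average of the $q$ results.

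Given $\hat G_u$, the summands are independent, and $\hat{\mathcal D}$ has mean $\mathcal D_u[\hat G_u]$. Lemma A.2 and the conditional variance calculation behind (3) give

$$\|\hat{\mathcal D}\|_*\le1+180/\sqrt q.$$

Fix a rational $\lambda\in(L,1)$ and choose $q$ so that this bound is at most $1/\lambda$. Then $\lambda\hat{\mathcal D}$ has $\|\cdot\|_*\le1$ and makes only one recursive call.

*Combining the terms.* Choose $\rho$ so that $\mu:=L/\lambda+C_1\rho<1$. Then choose $\delta$ so that $90\delta/\rho\le1-\mu$. Equation (10) writes $G_v$ as a linear combination of words and of the operators $\lambda\mathcal D_u[G_u]$, with absolute coefficients summing to at most one. Select one term with probability equal to its absolute coefficient, and return its estimator with the appropriate sign. Return zero with the remaining probability. This defines an unbiased $\hat G_v$ with $\|\hat G_v\|_*\le1$.

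*The size.* Let $j$ be the number of recursive calls made at $v$, and let $n$ be one plus the total length of the words drawn there. Then $j\le n$ and $Ej\le\mu$. Also $n$ has an exponential tail depending only on $L$.

We show inductively that $E\,e^{\mathrm{size}/Q'}\le2^a$, where $Q'=CQ/a^2$ and $a>0$ is a small constant. Condition on the words drawn and apply (8) to the copies of $\hat Y_u$. The expectation for $\hat G_v$ is then at most

$$E\,2^{aj+a^2n}\le1+a\mu\log2+O(a^2)\le2^a$$

for small enough $a$. Thus $G_v$ has cost at most $CQ$. By Lemma A.3, so does $Y_v(t')=Y_v+\rho G_v$. ∎

### A.5. From programs to densities

*Proof of the upper bounds in Theorems 3.1(a) and 3.2(a).* Take a rounded network. For each visible unit $i$, write the square root of its conditional density, given activation $y$, as $e^{-\mathrm i\,g_i(y)\mathsf P_i}\chi_i$, with $\mathsf P_i$ self-adjoint.

- For a continuous unit, $\chi_i$ is the square root of the $N(0,1/\nu_i)$ density, $\mathsf P_i=-\mathrm i\,d/dx$, and $g_i(y)=y$.
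- For a binary unit, $\chi_i=(1,1)/\sqrt2$, the operator $e^{-\mathrm ig\mathsf P_i}$ rotates by $g/2$ toward the outcome $+1$, and $g_i(y)=\arcsin\tanh y$.

In both cases $\|\mathsf P_i\chi_i\|^2\le B/4$.

Set $H_i=g_i(\gamma_i+Y_i)$. Since $\|\tanh(\gamma_i+Y_i)\|\le\tanh(B+L)<1$, Lemma A.3 and (9) apply to it. Thus $H_i$ has cost at most $Q$, where $Q=C$ if $L<1$ and $Q=C^M$ in general.

Reversing all products in a program computes its adjoint. Average $n$ independent estimators and symmetrize. This gives self-adjoint unbiased estimators $\hat H_i$, independent over $i$, with $\|\hat H_i-H_i\|_*^2\le1/n$.

Define the unit vector

$$\Psi=e^{-\mathrm iH_1\otimes\mathsf P_1}\cdots e^{-\mathrm iH_d\otimes\mathsf P_d}\,(\psi\otimes\chi_1\otimes\cdots\otimes\chi_d),$$

and define $\hat\Psi$ in the same way from the $\hat H_i$. View both as $\mathcal H$-valued functions of the observation $x$. The $H_i$ commute and have the correct joint law, so $p(x)=\|\Psi(x)\|^2$. The $\hat H_i$ need not commute, but $\hat p(x)=\|\hat\Psi(x)\|^2$ is still a probability density. The reverse triangle inequality gives $h^2(p,\hat p)\le\|\Psi-\hat\Psi\|^2$.

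Fix $i$, drop the index, and put $\Delta=\hat H-H$. Two applications of Duhamel's formula give

$$e^{-\mathrm is\hat H}-e^{-\mathrm isH}=-\mathrm i\int_0^se^{-\mathrm i(s-r)H}\Delta e^{-\mathrm irH}dr-\int_0^s\!\!\int_0^re^{-\mathrm i(s-r)H}\Delta\,e^{-\mathrm i(r-r')\hat H}\Delta\,e^{-\mathrm ir'H}\,dr'\,dr.$$

The first term has mean zero. In the second, the outer unitaries are deterministic. Testing against unit vectors and using Cauchy–Schwarz therefore gives

$$\|E\,e^{-\mathrm is\hat H}-e^{-\mathrm isH}\|\le s^2/(2n).$$

Now diagonalize the $\mathsf P_i$, use independence over $i$, and telescope the product of contractions. We obtain

$$E\|\Psi-\hat\Psi\|^2=2\operatorname{Re}\langle\Psi,\Psi-E\hat\Psi\rangle\le\frac1n\sum_i\|\mathsf P_i\chi_i\|^2\le\frac{Bd}{4n}.$$

Take $n=\lceil d/\epsilon\rceil$. By Markov's inequality, some realization has $h^2(p,\hat p)\le C\epsilon$ and total program size at most $S=\lceil CQd^2/\epsilon\rceil$.

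Because $\psi$ is a product vector, hidden units not named in the programs have no effect on $\hat p$. Rename the others by integers up to $S$. Then $\hat p$ is determined by the programs and by the types and rounded parameters of at most $S+d$ units. There are at most $(CS/\eta)^{CS}$ possibilities. Hence

$$H(\epsilon)\le CQ\,\frac{d^2}{\epsilon}\log\frac{Q(1+\Lambda)d}{\epsilon}.$$

When $L<1$, both $Q$ and $\Lambda$ are bounded. In general both are at most $C^M$. Applying (1) proves the two bounds. ∎

## Appendix B. Proof of the Depth Bounds for Continuous Units

*Proof of Theorem 3.2(c,d).* Let $L\ge1$, $\delta^2=\epsilon/d$ and $n=\lceil\Lambda^2/\delta^2\rceil$. At each unit, independently sample $n$ parents with probabilities proportional to the absolute weights. Replace the input by the corresponding unbiased signed average. Each layer multiplies the existing root mean square error by at most $L$ and adds at most $L/\sqrt n$. Some realization therefore satisfies

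$$\sum_iE(Y_i-Y_i')^2\le d\Lambda^2/n\le\epsilon.$$

Its visible units have at most $K=dMn^M$ ancestors. Round this network and number its noise variables $\xi_1,\dots,\xi_K$. Every $b_u$ now belongs to a fixed set $\mathcal A$ of random variables with $\log|\mathcal A|\le CM\log(\Lambda d/\epsilon)$. Every visible input belongs to $\mathcal F_M$, where

$$\mathcal F_0=\{0\},\qquad\mathcal F_{m+1}=L\operatorname{conv}\{\pm\tanh(b+f):b\in\mathcal A,\ f\in\mathcal F_m\}.$$

Let $G$ be the centered Gaussian process whose covariance is the inner product of $L^2(\xi_1,\dots,\xi_K)$. Put $\omega_m=E\sup_{f\in\mathcal F_m}G(f)$. We use three standard Gaussian inequalities (Boucheron, Lugosi and Massart, 2013).

For a fixed sign and a fixed $b$, the map $f\mapsto\pm\tanh(b+f)$ contracts $L^2$ distances. By the Sudakov–Fernique inequality, the expected supremum of $G$ over its image is at most $\omega_m$. By Gaussian concentration, that supremum is sub-Gaussian with variance parameter one. Maximizing over the $2|\mathcal A|$ choices gives

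$$\omega_{m+1}\le L\big(\omega_m+\sqrt{2\log(2|\mathcal A|)}\big),\qquad\text{so}\qquad\omega_M\le\Lambda\sqrt{2\log(2|\mathcal A|)}.$$

By Sudakov's minoration, $\mathcal F_M$ has an $L^2$ cover of radius $\delta$ and log cardinality at most $C\omega_M^2/\delta^2$. Use this cover for each visible input and apply (2). We get

$$H(\epsilon)\le C\Lambda^2M\,\frac{d^2}{\epsilon}\log\frac{\Lambda d}{\epsilon}.\tag{11}$$

For $L>1$ we have $\Lambda\le CL^M$, which proves (c).

For $L=1$, delete all layers deeper than $M$ and keep the remaining noise unchanged. If the inputs in one layer change by at most $2x$, those in the layer below change by at most $2\tanh x$. Since $(\tanh x)^{-2}\ge x^{-2}+2/3$, the visible inputs change by at most $C/\sqrt M$. Take $M=\lceil d/\epsilon\rceil$ and apply (2) and (11), with $\Lambda=M$. This proves (d). ∎

## Appendix C. Proof of the Lower Bounds

We may work in the Hellinger closure of each class. This permits independent fair signs $z_1,\dots,z_k$ in the deepest layer, and deterministic tanh units in the other hidden layers. For continuous units, these arise by sending precisions to zero and to infinity. For binary units, fair signs are already available. A deterministic unit is obtained by making many copies, dividing the outgoing weights among them, and applying the law of large numbers. These operations preserve the weight bound.

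Give the visible units zero bias and, if continuous, unit precision. For $|y|,|y'|\le L$, the conditional laws of a visible unit have KL divergence at most $(y-y')^2/2$. Their affinity $\int\sqrt{k(x\mid y)k(x\mid y')}\,dx$ is at most $e^{-c(y-y')^2}$. The first $\lceil d/2\rceil$ visible units will reveal $z$. The remaining $d'=\lfloor d/2\rfloor$ will carry an unknown parameter $\zeta$.

**Lemma C.1.** *There is a constant $A\ge1$ with the following property. Let $P_\zeta$, for $\zeta$ in a set $V$ with $|V|\ge16$, have visible activations that are functions of $z$ bounded by $L$. Suppose the first $\lceil d/2\rceil$ activations do not depend on $\zeta$, and their outputs determine $z$ with error probability at most $1/d$. Suppose that, for some $\tau\in[A\epsilon,1]$ and all $\zeta\ne\zeta'$, the variable $R=\sum_i(y_i^\zeta-y_i^{\zeta'})^2$ satisfies*
$$\tau\le ER\le4\tau,\qquad ER^2\le81(ER)^2.$$
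*Then $N^*(\{P_\zeta\})\ge c\log|V|/\tau$.*

*Proof.* By the Paley–Zygmund inequality, $R\ge\tau/2$ with probability at least $1/324$. So the two joint laws of $z$ and the last $d'$ outputs have squared Hellinger distance at least $2E(1-e^{-cR})\ge c\tau$. Replacing $z$ by its decoded value moves each law by at most $\sqrt{2/d}$. For large $A$, data processing gives

$$h(P_\zeta,P_{\zeta'})\ge\sqrt{c\tau}-2\sqrt{2/d}>4\sqrt\epsilon.$$

An estimator with risk at most $\epsilon$ thus identifies $\zeta$ with probability at least $3/4$. Since $\mathrm{KL}(P_\zeta\|P_{\zeta'})\le2\tau$, Fano's inequality gives $2N\tau+\log2\ge\frac34\log|V|$. ∎

Take $\epsilon_0=1/(2A)$. We also need to multiply signs. For $f_1,f_2\in\{\pm1\}$ and $r>0$,

$$-\frac L4\sum_{s_1,s_2=\pm1}s_1s_2\tanh\Big(1+\frac L2(s_1rf_1+s_2rf_2)\Big)=a(r)f_1f_2,\tag{12}$$

where $a(r)=\frac L4\{2\tanh1-\tanh(1+Lr)-\tanh(1-Lr)\}>0$. Four hidden units therefore turn unit values $rf_1,rf_2$ into the activation $a(r)f_1f_2$, within the weight bound.

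*Proof of the lower bound in Theorem 3.1(a).* Put $k=\lfloor d^{9/10}\rfloor$ signs in layer 2. Pass each sign through layer 1 to at least $d^{1/10}/4$ of the first visible units, at constant amplitude. The decoding error is at most $de^{-cd^{1/10}}\le1/d$.

Let $a=a(1)$, $D=\lfloor a^2d'/(A\epsilon)\rfloor$ and $q=\lfloor d^{1/4}\rfloor$. Since $Dq\le Cd^{7/4}\le\binom k2$, we can choose distinct products $\varphi_{j,l}$ of two signs, for $j\le D$ and $l\le q$. For $\zeta\in\{1,\dots,q\}^{d'\times D}$, use (12) to give the last visible units the activations

$$y_i^\zeta=\frac aD\sum_{j=1}^D\varphi_{j,\zeta_{ij}}(z).$$

A greedy packing gives a set $V$ of at least $(q/4)^{d'D/2}$ arrays, any two of which differ in at least half their entries. By orthonormality, $\tau\le ER\le2\tau$, where $\tau=a^2d'/D\in[A\epsilon,2A\epsilon]$.

Bonami's inequality states that $\|f\|_4\le3\|f\|_2$ for a quadratic polynomial in fair signs. Together with the triangle inequality it gives $\|R\|_2\le9ER$. Lemma C.1 now yields

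$$N^*\ge c\,dD\log d/\epsilon\ge c(d/\epsilon)^2\log d.\qquad∎$$

*Proof of Theorem 3.2(b) and the lower bound in Theorem 3.1(b).* Let $L>1$ and choose $a_0\in(0,1)$ with $L(1-a_0^2/3)>1$. Suppose a sign $f(z)$ is available as an activation $af(z)$, with $0<a\le a_0$. One unit can pass it on at any amplitude up to $L\tanh a\ge La(1-a^2/3)$.

Amplitudes below $a_0$ can therefore be made to grow geometrically, so the product of the factors $1-a^2/3$ stays bounded below. After $m$ layers, every amplitude up to $\min(a_0,cL^ma)$ is available. The amplitude $a_0$ can be maintained indefinitely.

Alternate (12) with a bounded number of amplifying layers, along balanced binary trees. This computes all parities $\varphi_S=\prod_{j\in S}z_j$ at amplitude $a_0$ within $C\log(2k)$ layers. A hidden bias supplies the empty parity.

Any function $f:\{\pm1\}^k\to\{\pm1\}$ has Fourier coefficients satisfying $\sum_S|\hat f(S)|\le2^{k/2}$. So the activation

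$$2^{-k/2}\sum_S\hat f(S)\tanh(a_0\varphi_S)=2^{-k/2}\tanh(a_0)\,f$$

obeys the weight bound, and it can then be amplified.

Let $\delta^2=A\epsilon/d'$ and $M_0=\lceil C\log(M+\log d)\rceil$. If $M<M_0$, the claimed bound follows from the one for two hidden layers. Otherwise set

$$k=\big\lfloor\min\{cd,\ \log_2(cL^{2(M-M_0)}/\delta^2)\}\big\rfloor.$$

Then $1\le k\le C(M+\log d)$, so $M_0$ layers suffice for the parities when its constant is large enough. The remaining layers allow the activations $y_i^\zeta=\delta\zeta_i(z)$, for arbitrary functions $\zeta_i:\{\pm1\}^k\to\{\pm1\}$.

For the first visible units, use parities at amplitude $a_0$ that form a linear code of dimension $k$ and distance at least $d/8$. Such a code exists for $k\le cd$, by the Gilbert–Varshamov bound. By the affinity bound, maximum likelihood decoding fails with probability at most $2^ke^{-cd}$. This is at most $1/d$ when the constant in the definition of $k$ is small enough.

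Choose at least $\exp(d'2^k/8)$ arrays $\zeta$, any two of which differ in at least a quarter of their $d'2^k$ entries. With $\tau=A\epsilon$ we have $ER\ge\tau$ and $R\le4\tau$. Lemma C.1 gives $N^*\ge cd\,2^k/\epsilon$, which implies Theorem 3.2(b). Letting $M$ grow gives the lower bound in Theorem 3.1(b). ∎

*Proof of Corollary 3.3.* Take $\epsilon=\epsilon_0$. Suppose every member of $\mathcal B_{\rm c}(L,M')$ were within a sufficiently small constant distance of $\mathcal B_{\rm c}(L,M)$. The cover (11) and inequality (1) would then give

$$N^*(\mathcal B_{\rm c}(L,M'))\le Cd^2L^{2M}(M+\log d)^2.$$

This contradicts Theorem 3.2(b) at depth $M'$, once the constant in $M'$ is large and the constant in $M\le cd$ is small. ∎

## Appendix D. Proof of the CIBP Risk Bound

*Proof of Theorem 4.1.* Constants here have the dependence allowed in the theorem, and "polylog" means at most $C'\log^{C'}(dN)$. Let $\Pi$ be the prior and $\Theta$ a set of networks. The chain rule and convexity of KL give

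$$E\,\mathrm{KL}(P\|\bar P_N)\le\sup_{\theta\in\Theta}\mathrm{KL}(P\|P_\theta)+\frac1N\log\frac1{\Pi(\Theta)}\tag{13}$$

(Barron, 1998). We construct a suitable $\Theta$. Put $n=\lceil\sqrt N\rceil$ and $\eta=(dN)^{-C'}$, with a large exponent, and round the true network at this $\eta$.

*Short programs.* With only continuous units, the operators of Sections A.2–A.4 are ordinary functions of the noise. Each $Y_i$ has bounded cost $Q$. Average $n$ estimators for each $i$. By Markov's inequality and a union bound, some realization satisfies

$$\sum_iE(\hat Y_i-Y_i)^2\le3d/n,$$

while each of its $dn$ programs has size at most $Q\log(6dn)$. Clipping $\hat Y_i$ to $[-L,L]$ can only reduce the error.

*A Boolean circuit.* By induction on its instructions, a program of size $s$ is a polynomial in its letters of degree at most $s$, with absolute coefficients summing to at most $2^s$. Since $\tanh'=1-\tanh^2$, the letter $\ell_{u,k}$ is a polynomial in $T_u$ of degree $k+1$. Its coefficients are rational and have bit length polynomial in $k$. Arithmetic with polylog digits therefore evaluates each program to accuracy $\eta$.

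Each required $T_u$ can be sampled to that many digits from fair bits, with failure probability at most $\eta$, using polylog gates. It suffices to use the Box–Muller formula and evaluate the elementary functions involved. Sum the program outputs in balanced trees, clip, and express each $\gamma_i+\hat Y_i$ to accuracy $C'\eta$ as

$$(B+L)\sum_{j\le\lceil\log_2(1/\eta)\rceil}2^{-j}\sigma_{ij},\qquad\sigma_{ij}\in\{\pm1\}.\tag{14}$$

This gives a NAND circuit with $dn\cdot$polylog gates and polylog depth. Insert copy gates so that all edges join consecutive layers, and delete unused gates. The total size is still $S=dn\cdot$polylog.

*A set of belief networks.* Let $W=C'\log(1/\eta)$. Represent a NAND gate by the activation $W(1-U_1-U_2)$ and a copy gate by $WU_1$. Allow each weight and bias to vary by one, and allow each precision to lie in $[1,2]$. If the inputs are within $\eta$ of signs, the output is within $\eta$ of the correct sign, except with probability $\eta$.

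Represent a fair bit by a unit with no parents, $|\gamma|\le1$ and $\nu\le\eta^4$. It can be coupled to lie within $\eta$ of a fair sign, except with probability $C'\eta$. Give the visible units the weights in (14), zero biases and the true precisions, all to within $\eta$.

Let $\Theta$ be this set of networks. Their visible activations are bounded, so (2) gives

$$\sup_{\theta\in\Theta}\mathrm{KL}(P\|P_\theta)\le C'(d/n+dS\eta)\le C'd/n.$$

*Prior mass.* Consider a binary matrix with $K$ rows, $K_+$ nonzero columns and column sums $m_j$. Let $K_h$ be the multiplicities of its distinct nonzero columns. The two-parameter Indian buffet process produces it, up to column order, with probability

$$\frac{(\alpha\beta)^{K_+}}{\prod_hK_h!}\exp\Big(-\alpha\sum_{r=1}^K\frac{\beta}{r+\beta-1}\Big)\prod_{j=1}^{K_+}\frac{\Gamma(m_j)\,\Gamma(K-m_j+\beta)}{\Gamma(K+\beta)}$$

(Ghahramani, Griffiths and Sollich, 2007). The exponential is at least $e^{-\alpha K}$, the $j$th gamma ratio is at least $(K+\beta)^{-m_j}$, and $\prod_hK_h!\le K_+!$. Multiply over the layers, including the final empty matrix. Our graph has prior probability at least $e^{-C'S\log S}$.

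Each of the $O(S)$ parameter intervals has prior probability at least $e^{-\mathrm{polylog}}$. If the hyperparameters are random, restricting those of the layers in use to a suitable fixed compact set costs a further factor $e^{-C'S}$. Therefore $\log(1/\Pi(\Theta))\le dn\cdot$polylog.

Substituting in (13) bounds the risk by $C'd/n+(dn/N)\cdot$polylog. Since $n=\lceil\sqrt N\rceil$, the theorem follows. ∎
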